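# Which Collections of Variance Constraints Can Be Solved by a Formula?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under nested variance constraints, optimal real-valued stratum sample sizes are given by a formula in square roots. We determine all collections of constraints that have a formula. Fix any frame with positive stratum variances, and let the bounds on the variances and sample sizes vary. Square roots always suffice if and only if the collection is laminar. Radicals always suffice if and only if it avoids six patterns on at most five strata. For algebraically independent data, we also compute the Galois group of the optimal design under an arbitrary collection.

**Key words:** sample design, stratified samples, overlapping domains, solvability by radicals, forbidden patterns

## 0. Introduction

A survey often has to meet precision targets on overlapping domains, such as industries and regions. The smallest stratified sample that does so is usually found by iteration [B], [C].

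Sometimes there is a formula instead. Neyman's allocation handles one constraint, and it extends to bounds on the stratum sample sizes [WWW]. Glassbrenner [G] treats nested constraints. She gives a finite list of points, computed with square roots, that contains the optimum. Exact algorithms for laminar constraints are also known in the theory of resource allocation [SGH].

In this paper, we ask which collections of domains have such a list. For square roots, the answer is exactly the laminar collections. If all radicals are allowed, the class is larger. We characterize it by six forbidden patterns and give its list. Both answers are the same for every frame, so special features such as identical strata never produce a formula valid for all bounds. For algebraically independent data, we also find the Galois group for every collection. We know of no earlier converse to [G], and no earlier computation of these groups.

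Bajaj [Ba] used Galois theory to rule out formulas in geometric optimization, and Esterov [E] studied which general sparse polynomial systems are solvable by radicals. We follow Harris's method [H] of proving double transitivity and finding a transposition. Our count of critical points follows quickly from the work of Proudfoot and Speyer [PS] on reciprocal linear spaces. Related degrees and discriminants appear in [SSV], [MT] and [BKW]. Our contribution is the groups and the classification, which a count does not determine.

## 1. The Problem and its Formulas

**Example 1** Take four strata, each with 1000 units and standard deviation 1. The estimated totals over the domains {1,2}, {2,3} and {3,4} must have variances at most 18000, 8000 and 28000. We therefore minimize $n_1+n_2+n_3+n_4$ subject to $2\le n_i\le1000$ and

$$\frac1{n_1}+\frac1{n_2}\le0.02,\qquad \frac1{n_2}+\frac1{n_3}\le0.01,\qquad \frac1{n_3}+\frac1{n_4}\le0.03.$$

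The optimum is approximately (66.3, 203.5, 196.6, 40.1). We will see that it cannot be written in radicals.

In general, let stratum $i$ have size $N_i$ and standard deviation $\sigma_i>0$, and put $a_i=(N_i\sigma_i)^2$. Under stratified simple random sampling, a variance bound on a set $A$ of strata has the form $\sum_{i\in A}a_i/n_i\le c_A$. As in [G], we allow real sample sizes and substitute $x_i=a_i/n_i$.

**The Transformed Problem** Let $\mathcal C$ be a collection of nonempty subsets of $\{1,\dots,N\}$. Given positive numbers $a_i,c_A,l_i,u_i$, minimize $f(x)=\sum a_i/x_i$ subject to

$$\sum_{i\in A}x_i\le c_A\quad(A\in\mathcal C),\qquad l_i\le x_i\le u_i\quad(1\le i\le N).$$

We call $a=(a_i)$ the *frame* and $\beta=(c_A,l_i,u_i)$ the *bounds*. For feasible bounds there is a unique optimum $p$, by compactness and strict convexity. The minimal total sample size is $f(p)$.

**Defn** Let $K=\mathbb Q(a,\beta)$. We say $p$ is *expressible by radicals* if its coordinates lie in a field obtained from $K$ by successively adjoining finitely many complex radicals. It is *expressible by square roots* if only square roots are needed.

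Passing between $x_i$ and $n_i$ affects neither notion.

**Notation** For $D\subseteq\mathcal C$ and a set $J$ of strata, $W=W(D,J)$ is the 0/1 incidence matrix with rows $D$ and columns $J$. Its columns are $w_i$, and $\operatorname{rk}S$ is the rank of the columns in $S$. A *circuit* is a minimal dependent set of columns.

The *components* of $W$ are the parts of the finest partition of $J$ whose ranks add up to $\operatorname{rk}J$. We call $W$ *connected* if it has one component. Its *Möbius invariant* is

$$\mu(W)=\Big|\sum_{S\subseteq J,\ \operatorname{rk}S=\operatorname{rk}J}(-1)^{|S|}\Big|,$$

which is multiplicative over components. Products and powers of vectors are coordinatewise, and a dot denotes the usual bilinear product.

## 2. Statement of the Classification

**Defn** $\mathcal C$ *contains* a collection $P$ of subsets of $\{1,\dots,k\}$ if there are distinct strata $i_1,\dots,i_k$ such that every member of $P$ equals $\{j:i_j\in A\}$ for some $A\in\mathcal C$.

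For instance, $\mathcal C$ avoids {{1,2},{2,3}} exactly when any two of its members are disjoint or comparable. Such collections are *laminar*, or weakly nested in the terminology of [G].

Here are the six patterns. Each is listed with a vector spanning the kernel of its incidence matrix.

| Pattern | Sets | Kernel |
|---|---|---|
| $P_1$ | {1,2}, {2,3}, {3,4} | (1, −1, 1, −1) |
| $P_2$ | {1,2}, {1,3}, {1,4} | (1, −1, −1, −1) |
| $P_3$ | {1,2}, {2,3}, {1,2,3,4} | (1, −1, 1, −1) |
| $P_4$ | {1,2}, {1,3}, {2,3,4} | (1, −1, −1, 2) |
| $P_5$ | {1,2,3}, {1,2,4}, {1,3,4} | (2, −1, −1, −1) |
| $P_6$ | {1,2}, {4,5}, {1,2,3,4}, {2,3,4,5} | (1, −1, 1, −1, 1) |

**Defn** A *selection* consists of $D$ and $J$, possibly both empty, such that $W(D,J)$ has independent rows and no zero column, together with values $x_i\in\{l_i,u_i\}$ for $i\notin J$. Put $c'_A=c_A-\sum_{i\in A\setminus J}x_i$. The *critical equations* of the selection are

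$$Wx_J=c',\qquad a_i/x_i^2=w_i\cdot\lambda\quad(i\in J).\tag{1}$$

The vector $\lambda$ is determined by $x_J$.

Suppose $\mathcal C$ avoids the six patterns. We attach a *candidate* to a selection as follows. Group $J$ into classes of equal columns. For a class $I$, write $w_I$ for its column, and put

$$X_I=\sum_{i\in I}x_i,\qquad \alpha_I=\Big(\sum_{i\in I}\sqrt{a_i}\Big)^2.$$

We will show that the relations among the $w_I$ are spanned by relations $w_I=w_{I'}+w_{I''}$ on pairwise disjoint triples. So the linear equations in (1) determine $X_I$ for each class outside the triples. For each triple, they determine $g'=X_I+X_{I'}$ and $g''=X_I+X_{I''}$. Discard the selection unless all these numbers are positive.

For each triple, let $X_I$ be the solution of

$$\frac{\alpha_I}{t^2}=\frac{\alpha_{I'}}{(g'-t)^2}+\frac{\alpha_{I''}}{(g''-t)^2},\qquad 0<t<\min(g',g'').\tag{2}$$

It exists and is unique by monotonicity, and it is a root of a polynomial of degree at most four. All class totals are now known. The candidate is given by

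$$x_i=X_I\sqrt{a_i/\alpha_I}\qquad(i\in I).\tag{3}$$

When there are no triples, this is the formula of [G].

**Theorem 1** Fix any collection $\mathcal C$ and any positive frame $a$.

(a) The optimum is expressible by square roots for all feasible bounds if and only if $\mathcal C$ is laminar.

(b) The optimum is expressible by radicals for all feasible bounds if and only if $\mathcal C$ contains none of $P_1,\dots,P_6$. In that case it is the feasible candidate with the least value of $f$.

(c) If the condition on $\mathcal C$ in (a) or (b) fails, then the corresponding expressibility fails at almost every point of a nonempty open cone of feasible bounds. If $a$ is rational, it also fails at all integer points of that cone outside a set of density zero.

**Example** Two constraints can always be solved by radicals. The row and column constraints of a table with at least two rows and two columns cannot, since they contain $P_1$. An overall constraint gives $P_3$ as soon as two incomparable domains meet without covering every stratum.

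No pattern can be dropped from the theorem. The first five are inequivalent and have the same numbers of sets and strata. Deleting any set from $P_6$ leaves only a circuit of size two and a circuit of size three, so $P_6$ contains none of the others.

**Example 1** Put $n=\big(\frac{100}{2-t},\frac{100}t,\frac{100}{1-t},\frac{100}{2+t}\big)$, where $t\in(0,1)$ is chosen so that $n_1^2+n_3^2=n_2^2+n_4^2$. All three constraints are tight. The Karush-Kuhn-Tucker conditions hold with positive multipliers proportional to $n_1^2$, $n_2^2-n_1^2$ and $n_4^2$. So this is the optimum, and $n_2/50$ is a root of

$$g(\xi)=\xi^5-4\xi^4-2\xi^3+4\xi^2+17\xi-20.$$

Modulo 7, the irreducible factors of $g$ are $\xi^2+2\xi+5$ and $\xi^3+\xi^2+5\xi+3$. Any factorization over $\mathbb Z$ therefore has degrees 2 and 3. But

$$g(v-1)=v^5-9v^4+24v^3-24v^2+24v-36.$$

The factors would reduce to $v^2$ and $v^3$ modulo 3, forcing 9 to divide the coefficient of $v$. Hence $g$ is irreducible. Its Galois group has an element of cycle type (2,3), so it is $\mathrm{Sym}(5)$.

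The next theorem describes the optimum for every collection.

**Theorem 2** Let $\mathcal C$ be arbitrary. Suppose the bounds are feasible and the entries of $(a,\beta)$ are algebraically independent over $\mathbb Q$. Let $J=\{i:l_i<p_i<u_i\}$, let $D$ consist of the sets whose constraints are tight at $p$, and put $W=W(D,J)$. Suppose the component $W_j$ has rank $r_j$ and has $m_j$ columns, of which $s_j$ are distinct. Put $d_j=2^{s_j-r_j}\mu(W_j)$. Then

$$K(f(p))=K(p),\qquad [K(p):K]=2^{|J|-|D|}\mu(W),$$

and the normal closure of $K(p)$ over $K$ has Galois group

$$\prod_j\ \mathrm{Sym}(d_j)\wr(\mathbb Z/2)^{m_j-s_j}.$$

The wreath products are taken with respect to the regular actions.

**Example** Take a 3×3 table with such data. Suppose five of its six margin constraints are tight and no stratum is at a bound. Then $W$ represents the graph $K_{3,3}$, so $\mu(W)=31$ and the group is $\mathrm{Sym}(496)$. Even the total sample size cannot be reached by successively solving equations of degree less than 496.

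## 3. Preliminaries

We first relate optima to selections.

**Prop 1** The optimum satisfies the critical equations of a selection with $J=\{i:l_i<p_i<u_i\}$ and with $D$ a set of tight constraints.

**Proof** The point $p_J$ is a local minimum on the affine space defined by the tight constraints. So $(a_i/p_i^2)_{i\in J}$ is in the row space of their incidence matrix on $J$. In particular, no column is zero. Choose $D$ to index a basis of the rows. □

**Prop 2** Fix $a$. Let $W(D,J)$ have independent rows and no zero column. On a nonempty open cone of feasible bounds, the optimum satisfies (1) with $p_i=u_i$ for $i\notin J$.

**Proof** Choose $\lambda\in\mathbb R_{>0}^D$. For $i\in J$, put $x_i=\sqrt{a_i/(w_i\cdot\lambda)}$ and choose $0<l_i<x_i<u_i$. For $i\notin J$, choose $0<l_i<u_i$ with $a_i/u_i^2>\sum_A\lambda_A$, and put $x_i=u_i$. Set $c_A=\sum_{i\in A}x_i$ for $A\in D$, and choose $c_A$ larger than this sum otherwise. The Karush-Kuhn-Tucker conditions hold, so $p=x$.

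These choices range over an open set. The derivative of $(c_A)_{A\in D}$ with respect to $\lambda$ is $-\frac12\sum_{i\in J}(x_i^3/a_i)w_iw_i^T$, which is negative definite. So the resulting bounds form an open set. Scaling all bounds scales $p$, so we may take the cone over this set. □

We turn to the patterns. A *circuit matrix of order $k$* is a $(k-1)\times k$ matrix of zeros and ones whose kernel is spanned by a vector with no zero entry. A circuit of size $k\ge2$ in a 0/1 matrix gives such a submatrix, by keeping $k-1$ independent rows on those columns.

**Prop 3** In a 0/1 matrix, a circuit of size two consists of equal columns. A circuit of size three has the form $w=w'+w''$ and yields the pattern {{1,2},{2,3}}. If the columns are distinct and nonzero and no circuit has size four or more, then the circuits are pairwise disjoint.

**Proof** The first claim is clear. The columns of a circuit matrix of order three must be (1,0), (1,1) and (0,1), which gives the second.

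A plane projects injectively onto some two coordinates, so it contains at most three nonzero 0/1 vectors. Thus distinct circuits of size three cannot share two columns. If they share one, eliminating it gives a circuit among the other four columns. That circuit has size three and shares two columns with one of the original two, a contradiction. □

**Prop 4** Every circuit matrix of order $k\ge4$ contains one of $P_1,\dots,P_6$.

**Proof** We may assume it has no circuit submatrix of order between 4 and $k-1$.

*The case $k=4$.* The nonzero vectors in $\{0,1\}^3$ are the unit vectors $e_i$, the vector $\mathbf1=(1,1,1)$, and the complements $\bar e_i=\mathbf1-e_i$. Our four columns include no triple $\{e_i,\bar e_i,\mathbf1\}$, and no triple $\{e_i,e_j,\bar e_h\}$ with distinct indices. Sort by the number of complements used, up to permuting rows.

- With none, the columns are $e_1,e_2,e_3,\mathbf1$. This is $P_2$.
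- With only $\bar e_3$, we can add at most one of $e_1,e_2$ and at most one of $e_3,\mathbf1$. This is too few.
- With $\bar e_1,\bar e_2$, we must add $e_1,e_2$ or $e_3,\mathbf1$. These give $P_1$ and $P_3$.
- With all three, we add $e_1$ or $\mathbf1$. These give $P_4$ and $P_5$.

*Reduction for $k\ge5$.* Let $z$ span the kernel. After deleting row $t$, the kernel has a basis $z,z'$. Partition the columns according to the value of $z'_i/z_i$. There are at least two parts. Their complements are the minimal supports of nonzero kernel vectors, so they are the circuits of the smaller matrix.

By assumption each complement has size at most three, so each part has size at least $k-3\ge2$. It follows that there are exactly two parts, each a circuit of size two or three. Thus $k$ is 5 or 6.

Call either part $T_t$, and let $z^t$ agree with $z$ on $T_t$ and vanish elsewhere. Every row except row $t$ annihilates $z^t$. Row $t$ does not, since $z^t$ is not a multiple of $z$. So $z,z^1,\dots,z^{k-1}$ are independent. Dividing coordinatewise by $z$ gives:

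(∗) The indicator vectors of $\{1,\dots,k\},T_1,\dots,T_{k-1}$ are independent.

In particular, the $k-1$ partitions are distinct. By Proposition 3, $|z_i|$ is constant on each part of each partition, so it is constant. We may take $z_i=\pm1$, and we call columns positive or negative accordingly. Every part has columns of both signs.

*The case $k=5$.* Let $T_t$ be the part of size two. We may assume three columns are positive and two negative. The four pairs $T_t$ are the edges of a bipartite graph. By (∗) it has no cycle, so it is a spanning tree.

Row $t$ takes equal values at the ends of every edge except $T_t$. It is therefore the indicator of one component of the tree with $T_t$ removed, and $z$ sums to zero on that component. A negative leaf would give components with sums −1 and 2, which is impossible. So both negative vertices have degree two, and the tree is a path with signs $+,-,+,-,+$. Its edges give the rows {2,3,4,5}, {1,2}, {4,5} and {1,2,3,4}. This is $P_6$.

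*The case $k=6$.* We may assume that four or three columns are positive. If four are, every part has two positive columns and one negative. The six vectors in (∗) are then orthogonal to the vector with entries 1 on positive columns and −2 on negative ones, a contradiction.

So three are positive. Let $T_t$ be the part with two positive columns. It omits one positive column $i_t$ and includes one negative column $j_t$. The pairs $i_tj_t$ are five distinct edges of $K_{3,3}$.

Row $t$ is nonzero and annihilates $z$. It is not the all-ones row, since it also annihilates $z^{t'}$ for $t'\ne t$. So it is the indicator of an edge $ij$ of $K_{3,3}$ or of the complement of such an edge.

In the second case, annihilating $z^{t'}$ means that $i_{t'}j_{t'}$ is disjoint from $ij$. The other four edges then form a 4-cycle. The alternating sum of the indicators of their sets $T_{t'}$ vanishes, contrary to (∗).

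In the first case, annihilating $z^{t'}$ means that $i_{t'}j_{t'}$ shares exactly one end with $ij$. There are just four such edges, and they cover all six vertices. Hence any four of our five edges cover all six vertices. But some vertex has degree at most one, a contradiction. □

The next proposition handles an arbitrary fixed frame.

**Prop 5** Let $k\ge3$, let $\alpha_1,\dots,\alpha_k$ be any nonzero complex numbers, and let $\gamma_1,\dots,\gamma_k$ be indeterminates. Put

$$F_k(t)=\sum_{i=1}^k\alpha_i\prod_{j\ne i}(t-\gamma_j)^2.$$

Its degree is $d=2k-2$ if $\sum\alpha_i\ne0$, and $d=2k-3$ otherwise. It is irreducible over $\mathbb C(\gamma)$, and its Galois group $G$ contains $\mathrm{Alt}(d)$.

**Proof** The degree follows from the expansion

$$\sum\frac{\alpha_i}{(t-\gamma_i)^2}=\frac{\sum\alpha_i}{t^2}+\frac{2\sum\alpha_i\gamma_i}{t^3}+\cdots.$$

Put $y_i=1/(t-\gamma_i)$. In $\mathbb C[t,y_1^{\pm1},\dots,y_k^{\pm1}]$, the polynomial $F_k$ is a unit times the irreducible quadric $\sum\alpha_iy_i^2$. No $t-\gamma_i$ divides $F_k$. So $F_k$ is irreducible in $\mathbb C[t,\gamma]$, and $G$ is transitive by Gauss's lemma. We now use induction on $k$.

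Let $k=3$. If $d=3$ we are done, so let $d=4$. Put $\delta_1=\gamma_2-\gamma_3$, and define $\delta_2,\delta_3$ cyclically. The four roots give four distinct points $(y_1:y_2:y_3)$ on the two smooth conics

$$\sum\alpha_iy_i^2=0,\qquad 2(\delta_1y_2y_3+\delta_2y_1y_3+\delta_3y_1y_2)=0.$$

The singular conics in their pencil are the pairs of lines through these points, so they are defined over the splitting field. That field therefore contains the roots of the determinant of the pencil,

$$\alpha_1\alpha_2\alpha_3\theta^3-\Big(\sum\alpha_i\delta_i^2\Big)\theta+2\delta_1\delta_2\delta_3.$$

A root of this cubic in $\mathbb C(\gamma)$ would be a polynomial dividing $\delta_1\delta_2\delta_3$. Comparing degrees, it would be linear, say $\kappa\delta_1$ with $\kappa\in\mathbb C^*$. Since $\delta_1=-\delta_2-\delta_3$, substitution gives

$$\eta(\delta_2+\delta_3)^2=\kappa\alpha_2\delta_2^2+\kappa\alpha_3\delta_3^2-2\delta_2\delta_3,\qquad \eta=\alpha_1\kappa(\alpha_2\alpha_3\kappa^2-1).$$

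The first equation forces $\eta=\kappa\alpha_2=\kappa\alpha_3=-1$, and then the second gives $\eta=0$. So the cubic is irreducible. Hence 12 divides $|G|$, and $G\supseteq\mathrm{Alt}(4)$.

Let $k\ge4$. If every $k-1$ of the $\alpha_i$ had sum zero, all $\alpha_i$ would vanish. So we may assume $\sigma=\sum_{i<k}\alpha_i\ne0$. Let $L'$ be the splitting field of $F_{k-1}$ over $L=\mathbb C(\gamma_1,\dots,\gamma_{k-1})$. With $\gamma_k=1/\varepsilon$, our equation is

$$(\varepsilon t-1)^2F_{k-1}(t)+\alpha_k\varepsilon^2\prod_{i<k}(t-\gamma_i)^2=0.$$

By Hensel's lemma, the $2k-4$ roots of $F_{k-1}$ lift to a set $T$ of roots in $L'[[\varepsilon]]$.

Next substitute $t=\tau/\varepsilon$, multiply by $\varepsilon^{2k-4}$, and set $\varepsilon=0$. The result is

$$\tau^{2k-4}\big(\sigma(\tau-1)^2+\alpha_k\tau^2\big)=0.$$

This has two simple nonzero roots if $\sigma+\alpha_k\ne0$, and one otherwise. They lift to $L[[\varepsilon]]$ and give all the remaining roots of $F_k$.

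Let $\mathrm{Gal}(L'/L)$ act on the coefficients of Laurent series. It fixes $\mathbb C(\gamma)$ and the roots outside $T$. By induction, $G$ therefore contains $\mathrm{Alt}(T)$, acting trivially outside $T$. The translates of $T$ under $G$ cover all roots, and each meets $T$ because $|T|>d/2$. Alternating groups on two intersecting sets of size at least three generate the alternating group on their union. So $G\supseteq\mathrm{Alt}(d)$. □

For Theorem 2 we use two published facts.

First, let $W$ have rank $r$, with $m$ columns, none zero. The closure $R\subseteq\mathbb C^m$ of the set of vectors $(1/(w_i\cdot\lambda))_i$ is a cone of dimension $r$ and degree $\mu(W)$. The support $S$ of any point of $R$ is a *flat*, meaning that it includes every column in its span. The points with support $S$ form a set of dimension $\operatorname{rk}S$ [PS, Lemma 2 and Proposition 5].

Second, the Galois group of a generically finite cover of an irreducible complex variety equals its monodromy group [H].

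**Prop 6** Let $W$ be a connected $r\times m$ matrix of zeros and ones, of rank $r$, with no zero column and $s$ distinct columns. Put $d=2^{s-r}\mu(W)$, and treat $a,c'$ as indeterminates. Then (1) has $2^{m-s}d$ solutions. Their Galois group, over either $\mathbb Q(a,c')$ or $\mathbb C(a,c')$, is $\mathrm{Sym}(d)\wr(\mathbb Z/2)^{m-s}$, acting transitively.

**Proof** Write $a=b^2$ and $x=by$. We first compute the monodromy with parameters $(b,c')$.

*Step 1: the cover.* Let $Y=\{y:y^2\in R\}$ and $Y^\circ=Y\cap(\mathbb C^*)^m$. Squaring is finite and flat, and it is unramified on $(\mathbb C^*)^m$. So $Y^\circ$ is dense in $Y$, and $Y$ has degree $2^{m-r}\mu(W)$.

The equations $y_i^2(w_i\cdot\lambda)=1$ make $Y^\circ$ an unramified cover of the complement of the hyperplanes $w_i\cdot\lambda=0$. A small loop around one hyperplane changes the signs of the $y_i$ in exactly one class of equal columns. So $Y^\circ$ has $2^{m-s}$ smooth components $Y_\epsilon$, distinguished by the signs $y_i/y_j$ within classes. Sign changes permute them transitively, so each has degree $d$.

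The solutions of (1) are the points with $y\in Y^\circ$ in the fibers of

$$\Phi(b,y)=(b,\,W(by)).$$

Consider the pairs $(b,[y])$ with $[y]\in\mathbb P(Y)$ and $W(by)=0$. Those for which $y$ has support $S$ form a set of dimension at most $(\operatorname{rk}S-1)+(m-\operatorname{rk}S)=m-1$. So there are no such pairs for $b$ in some dense Zariski open set $U\subseteq(\mathbb C^*)^m$.

By homogeneity, $|W(by)|/|y|$ is bounded away from zero on $Y\setminus\{0\}$, locally uniformly in $b\in U$. Hence $\Phi:U\times Y\to U\times\mathbb C^r$ is finite. For fixed $b$ it is a linear projection whose center misses $\mathbb P(Y)$, so it has degree $d$ on each component.

Let $\Omega$ be the set of $(b,c')$ with $b\in U$ and $c'$ outside all hyperplanes spanned by columns. Since supports are flats, $Z=\Phi^{-1}(\Omega)$ lies in $U\times Y^\circ$. So $Z\to\Omega$ is a finite map of smooth varieties. Its general fiber consists of $2^{m-s}$ blocks of size $d$, one for each $\epsilon$.

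We claim that the monodromy group consists of all permutations preserving each block. If $r=1$ then $d=1$, so assume $r\ge2$.

*Step 2: double transitivity on a block.* Over the unbranched part of $\Omega$, consider the triples $(b,y,y')$ with $y\ne y'$ in $Y_\epsilon$ and $W(b(y-y'))=0$. They form a variety of pure dimension $m+r$. We must show that it is irreducible.

Let $S$ be the support of $y-y'$. For $i\notin S$ we have $w_i\cdot(\lambda-\lambda')=0$. So the triples with a given $S$ have dimension at most

$$(2r-\operatorname{rk}S^c)+(m-\operatorname{rk}S).$$

Since $W$ is connected, this is less than $m+r$ unless $S$ includes every column. The triples with full support form an open subset of a vector bundle over an open subset of $Y_\epsilon\times Y_\epsilon$. This is irreducible, as required.

*Step 3: the ramification.* In the local coordinates $(b,\lambda)$, the Jacobian of $\Phi$ is a nonzero constant times $\det H$, where $H=\sum b_iy_i^3w_iw_i^T$. By the Cauchy-Binet formula, $\det H=\Psi(by^3)$, where

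$$\Psi(h)=\sum_{\text{bases }B}\det(W_B)^2\prod_{i\in B}h_i.$$

This polynomial is homogeneous and has degree one in each variable. A factorization would split the variables into sets $S,S^c$ with $\operatorname{rk}S+\operatorname{rk}S^c=r$. So $\Psi$ is irreducible. Using $(by^3,y)$ as coordinates, we see that the Jacobian vanishes simply along an irreducible hypersurface $V_\epsilon\subset\mathbb C^m\times Y_\epsilon$.

We check that $V_\epsilon$ meets $Z$. Since $W$ is connected and $r\ge2$, some two bases differ by exchanging unequal columns $w_i,w_j$. The ratio of their coefficients in $\Psi(by^3)$ is a constant times $(y_i/y_j)^3$, which is not constant on $Y_\epsilon$. So infinitely many distinct irreducible hypersurfaces $\{b:\Psi(by^3)=0\}$ occur, and they cannot all avoid $U$.

Also, $\Phi(V_\epsilon)$ lies in no hyperplane $v\cdot c'=0$. For fixed $y$, this is a nontrivial linear condition on $b$, whereas $\Psi(by^3)$ is irreducible of degree $r\ge2$. Since $V_\epsilon$ is irreducible, it meets $Z$. Therefore $\Delta_\epsilon=\Phi(V_\epsilon\cap Z)$ is an irreducible hypersurface in $\Omega$.

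*Step 4: a transposition.* At a general point of $V_\epsilon$, all the derivatives $\partial\Psi/\partial h_i=w_i^T\operatorname{adj}(H)w_i$ are nonzero. So the symmetric matrix $H$ has a one-dimensional kernel, spanned by a vector $v$ with $w_i\cdot v\ne0$ for all $i$. The image of $d\Phi$ is the hyperplane

$$v\cdot dc'=\sum_i(w_i\cdot v)\,y_i\,db_i.\tag{4}$$

This hyperplane determines $v$ up to scale, and then it determines $y$.

Let $q$ be a general point of $\Delta_\epsilon$. By finiteness, any ramification point above $q$ is a general point of some $V_{\epsilon'}$ with $\Delta_{\epsilon'}=\Delta_\epsilon$. By generic smoothness, $V_{\epsilon'}\to\Delta_\epsilon$ is a local isomorphism there. So (4) is the tangent hyperplane of $\Delta_\epsilon$ at $q$. It follows that the entire fiber above $q$ has exactly one ramification point.

Let $\rho$ be a local equation of $V_\epsilon$ at that point. Choose coordinates $(q_1,q_2,\dots)$ at $q$ with $\Delta_\epsilon=\{q_1=0\}$. Then $\rho$ and the pullbacks of $q_2,q_3,\dots$ are coordinates upstairs. The pullback of $q_1$ vanishes on $\rho=0$, and its derivative in $\rho$ vanishes simply there. So it is a unit times $\rho^2$.

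A small loop around $\Delta_\epsilon$ therefore exchanges two points of block $\epsilon$ and fixes every other point of every block. By Step 2, we obtain all transpositions within each block. This proves the claim.

*Step 5: the original parameters.* Let $k_0$ be $\mathbb Q$ or $\mathbb C$. The Galois group over $k_0(a,c')$ contains the group over $\mathbb C(b,c')$ just computed. The blocks are distinguished by the ratios $x_i/x_j=\pm\sqrt{a_i/a_j}$ within classes. These ratios generate an extension of $k_0(a,c')$ with group $(\mathbb Z/2)^{m-s}$, which permutes the blocks simply transitively. So the whole group is the stated wreath product. □

## 4. Proof of the Classification

**Proof of Theorem 1** Suppose $\mathcal C$ avoids the six patterns. By Proposition 4, no matrix $W(D,J)$ has a circuit of size four or more. By Proposition 3, the relations among its distinct columns are spanned by relations on disjoint triples. So the candidates are well defined.

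Take the selection from Proposition 1. By (1), $a_i/p_i^2$ is constant on each class. Thus $p$ satisfies (3), and $\alpha_I/X_I^2=w_I\cdot\lambda$. Each relation $w_I=w_{I'}+w_{I''}$ now gives (2). So $p$ is a candidate, and it is the best feasible one. It is obtained by square roots and equations of degree at most four, so it is expressible by radicals.

If $\mathcal C$ is laminar, it avoids all six patterns, and Proposition 3 shows that there are no triples. Square roots then suffice.

It remains to prove (c), which implies both converses. If $\mathcal C$ is not laminar, some $W(D,J)$ is a circuit matrix of order $k=3$. If $\mathcal C$ contains one of the six patterns, some $W(D,J)$ is a circuit matrix of order $k=4$ or $5$. Label $J$ as $\{1,\dots,k\}$, let the integer vector $z$ span the kernel, and take the cone from Proposition 2.

The solutions of $Wx_J=c'$ are $x_i=z_i(t-\gamma_i)$, where $\gamma_k=0$ and $(\gamma_1,\dots,\gamma_{k-1})$ is an invertible rational linear function of $c'$. Since $Wz=0$, equations (1) give

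$$\sum_{i=1}^k\frac{a_i/z_i}{(t-\gamma_i)^2}=0.$$

So $p_k/z_k$ is a root of $F_k$, with $\alpha_i=a_i/z_i$.

Regard the bounds as indeterminates. The normalization $\gamma_k=0$ amounts to translating $t$, and adjoining further indeterminates does not change a Galois group. By Proposition 5, our polynomial is irreducible over $\mathbb C(\beta)$ with group containing $\mathrm{Alt}(d)$. The same then holds over $\mathbb Q(a)(\beta)$. For $k=3$ the group has order divisible by 3. For $k\ge4$ we have $d\ge5$, so the group is not solvable.

Almost every point of the cone has coordinates algebraically independent over $\mathbb Q(a)$. At such a point the polynomial has the same group over $K$. If an irreducible polynomial has a root expressible by square roots, its group has order a power of two. If it has a root expressible by radicals, its group is solvable. This proves the first assertion of (c).

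Finally, let $a$ be rational, and let $M$ be the number of bounds. By Hilbert's irreducibility theorem in its quantitative form [S, §§3.3–3.4], specialization preserves irreducibility and the Galois group at all but $O(T^{M-1/2}\log T)$ integer points of $[-T,T]^M$. For large $T$, an open cone contains at least a positive constant times $T^M$ of these points. This proves the second assertion. □

**Proof of Theorem 2** A dependence among the rows of $W$ would give a rational linear relation among the $c'_A$, and hence among the bounds. So the rows are independent, and $p$ satisfies (1) by the proof of Proposition 1. The entries of $(a_J,c')$ are algebraically independent, and $K$ is purely transcendental over the field they generate. The coordinates of $p$ outside $J$ lie in $K$.

An invertible rational row operation makes $W$ block diagonal, with one block for each component. We may take each block to consist of independent rows of the corresponding $W_j$. Equations (1) then split into systems with disjoint variables and disjoint parameters, and Proposition 6 applies to each.

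With complex constants, the Galois group is the product of their groups, since it is the monodromy group of a product of covers. With rational constants, the group contains this product. By Proposition 6 it is also contained in it. The group is transitive on the solutions, so

$$[K(p):K]=\prod_j2^{m_j-r_j}\mu(W_j)=2^{|J|-|D|}\mu(W).$$

The derivation $\partial=\partial/\partial a_i$ of $K$ extends uniquely to $K(p)$ and preserves every intermediate field. By (1),

$$\partial f(p)=\frac1{p_i}-\sum_{j\in J}\frac{a_j}{p_j^2}\,\partial p_j=\frac1{p_i}-\lambda\cdot\partial c'=\frac1{p_i}.$$

So every $p_i$ lies in $K(f(p))$. □

**Remark on the proof** Proposition 6 varies the frame, while Proposition 5 holds it fixed. This is why Theorem 1 applies to every frame and Theorem 2 needs an independence hypothesis. Special frames can lower the degree. The identical strata of Example 1 give degree five where Theorem 2 gives six. We expect the group to remain large in all such cases, but we have proved this only for circuit matrices.

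**Conjecture** Let $W$ be a connected 0/1 matrix with independent rows and distinct nonzero columns. For every fixed positive frame, the Galois group of (1) over $\mathbb C(c')$ contains the alternating group on the solutions.
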